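# APPROXIMATING THE MATROID-CHOICE CONTINUOUS KNAPSACK PROBLEM WITH A FIXED NUMBER $d$ OF CONSTRAINTS TAKES TIME $2^{\tilde\Theta(\varepsilon^{-d/(d+1)})}$ IN THE ORACLE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of maximizing $\sum c_ex_e$ subject to $d$ knapsack constraints, $0\le x_e\le1$, and the condition that the positive variables form an independent set of a matroid. The data are nonnegative, $d$ is fixed, and the matroid is given by an independence oracle. It is proved that a feasible solution with relative error at most $\varepsilon$ can be found deterministically in time $2^{\varepsilon^{-d/(d+1)}\,\mathrm{polylog}(1/\varepsilon)}$ times a polynomial in the input size, whose degree depends on $d$. Conversely, every algorithm with this guarantee, even a randomized one, needs $2^{\Omega(\varepsilon^{-d/(d+1)})}$ oracle calls. Thus the dependence on $1/\varepsilon$ is subexponential for every fixed $d$, and its exponent is exactly $d/(d+1)$. The same bounds hold for finding a base that exceeds $d$ budgets by a factor of at most $1+\varepsilon$ and costs no more than the cheapest base within the budgets.

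## 1. Introduction

Let $M$ be a matroid on a set $E$ of $N$ elements. The *matroid-choice continuous knapsack problem* $P$ is the following.

(1.1A) $\quad P$: maximize $z=\sum_{e\in E}c_ex_e$

(1.1B) $\quad$ subject to $\sum_{e\in E}a_ex_e\le b$

(1.1C) $\quad 0\le x_e\le1,\ e\in E$

(1.1D) $\quad \{e\mid x_e>0\}$ is independent in $M$.

Here the $c_e\ge0$ are rational numbers, and $a_e\ge0$ and $b>0$ are rational vectors with $d$ components. The optimal value is denoted by $z^0$. Throughout, $M$ is given by an independence oracle and $d\ge1$ is fixed. All implied constants, including the degrees of polynomials, may depend on $d$.

For $d=1$ and one positive variable per class, $P$ is the multiple-choice continuous knapsack problem studied by Ibaraki [12]. His breadth-$K$ search enumerates the most profitable variables and rounds an LP solution for the rest. He showed that this method needs $K$ of about $1/(4\varepsilon)$ for relative error $\varepsilon$, and suggested applying it to other problems. Matroids provide a setting in which enumeration cannot be avoided. We determine how much of it is necessary.

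The answer is $K\approx\varepsilon^{-d/(d+1)}$. Section 2 shows that $2^{\Omega(K)}$ oracle calls are needed. Sections 3–6 give a deterministic algorithm which, for $0<\varepsilon\le1/2$, runs in time

(1.2) $\quad 2^{\varepsilon^{-d/(d+1)}\log^{O(1)}(2/\varepsilon)}\cdot(\text{input size})^{O(1)}.$

The algorithm solves a more general problem. Write $f(B)=\sum_{e\in B}f_e$, and let $\|\cdot\|$ be the maximum norm. Given arbitrary rational costs $w_e$, call a list of bases an *$\varepsilon$-cover* if, for every base $B^*$ with $a(B^*)\le(1,\dots,1)$, it contains a base $B$ with

(1.3) $\quad w(B)\le w(B^*),\qquad\|a(B)-a(B^*)\|\le\varepsilon.$

No error is allowed in $w$. We compute an $\varepsilon$-cover in time (1.2).

For bases under $d$ budgets that may be exceeded by a factor $1+\varepsilon$, algorithms with running times $N^{O(d^2/\varepsilon)}$ and $N^{O(d^{1.5}/\varepsilon)}$ are given in [10] and [1]. For one constraint, schemes with running time $f(\varepsilon)$ times a polynomial appear in [5, 7, 11], and a fully polynomial scheme is excluded in [6]. As far as we know, all published bounds for general matroids are at least exponential in $1/\varepsilon$. Small integer weights with an exact target are treated in [8]. For matroids with a given linear representation, algebraic methods yield randomized fully polynomial schemes when the budgets may be exceeded [3, 15]. Our lower bound does not concern that case, nor the original problem of [12].

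After the large elements have been enumerated, LP rounding still leaves an error of order $1/K$, which is much larger than $\varepsilon$. We must therefore control $d$ sums simultaneously, each to a small fraction of a single coefficient. To do so, we prove that some base satisfying (1.3) can be recovered by repeated greedy computations from a string of about $K$ bits. The algorithm tries all such strings.

The *greedy base* of a linear order on $E$ consists of the elements not spanned by their predecessors. The following facts will be used (see [16] for (1.4), (1.6) and (1.7)).

(1.4) A base minimizes a linear function $f$ if and only if it is the greedy base of some order that is nondecreasing in $f$. Hence two minimum bases differ only in elements whose values are tied with others.

(1.5) If two orders agree after deletion of a set $X$, their greedy bases satisfy $|B_1\setminus B_2|\le|X|$.

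(1.6) For a partition of $E$ into classes, the points of the base polytope with a prescribed integer sum on each class form an integral polytope.

(1.7) Let $B$ be a base, $X\subseteq B$ and $Y\subseteq E\setminus B$. If the pairs $(e,e')\in X\times Y$ for which $B-e+e'$ is a base contain exactly one perfect matching, then $(B\setminus X)\cup Y$ is a base.

To see (1.5), let $G$ be the greedy base after deletion of $X$. Both $B_1$ and $B_2$ lie in $G\cup X$ and have at least $|G|$ elements.

## 2. A Lower Bound for $P$

We use a $d$-dimensional version of the paving matroids of [6]. Let $E=\{1,\dots,q\}^d$, $a_e=e$ and $c_e=q+e_1+\dots+e_d$. For $k\ge1$ and a positive integer vector $b$, put
$$\mathcal H=\{S\subseteq E\mid |S|=k,\ a(S)=b\},\qquad z^*=kq+b_1+\dots+b_d .$$
For $\mathcal D\subseteq\mathcal H$, let the independent sets of $M_{\mathcal D}$ be the sets of at most $k$ elements that do not belong to $\mathcal D$.

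**Lemma 2.1.** $M_{\mathcal D}$ is a matroid. Each member of $\mathcal H\setminus\mathcal D$ gives a 0-1 solution of value $z^*$. Every feasible solution whose support is not in $\mathcal H\setminus\mathcal D$ has value at most $z^*-1$.

Proof: The exchange axiom needs checking only for $|I|=k-1$ and an independent $k$-set $J\not\supseteq I$. Then $|J\setminus I|\ge2$, while at most one element $e$ satisfies $a(I+e)=b$.

The second assertion is clear. For the third, note that $z$ is the sum of $q\sum x_e$ and the $d$ left-hand sides of (1.1B). These terms are at most $kq,b_1,\dots,b_d$ respectively. Let $S$ be the support. If $|S|<k$, or if $a_i(S)<b_i$ for some $i$, one term falls short by at least 1. Otherwise $a_i(S)\ge b_i+1$ for some $i$. Feasibility then gives $q\sum_{e\in S}(1-x_e)\ge1$, so the first term falls short by at least 1. □

**Theorem 2.2.** Suppose that a randomized algorithm finds, with probability at least $1/2$, a feasible solution of $P$ of value at least $(1-\varepsilon)z^0$. For every sufficiently small $\varepsilon$, it makes $2^{\Omega(\varepsilon^{-d/(d+1)})}$ oracle calls in the worst case on some instance of size polynomial in $1/\varepsilon$.

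Proof: Take the largest even $q$ with $(d+1)q^{d+1}\le1/\varepsilon$, and let $k=q^d/2$. The sums $a(S)$ over $k$-sets take at most $(kq)^d$ values. So some $b$ gives
$$|\mathcal H|\ge\binom{2k}{k}(kq)^{-d}=2^{\Omega(\varepsilon^{-d/(d+1)})}.$$
For $S\in\mathcal H$, let $P_S$ be the instance with $\mathcal D=\mathcal H\setminus\{S\}$. Since $\varepsilon z^*\le\varepsilon(d+1)kq<1$, a successful run on $P_S$ outputs a solution with support $S$.

Suppose that at most $Q$ calls are made on each $P_S$. Fix the random bits and run the algorithm on $M_{\mathcal H}$, allowing $Q$ calls. It queries, or outputs as a support, at most $Q+1$ members of $\mathcal H$. For every other $S\in\mathcal H$ the run on $P_S$ is identical, and fails. Averaging over the random bits gives $Q+1\ge|\mathcal H|/2$. □

## 3. LP Relaxation and Reduction of the Ground Set

We first reduce the number of undecided elements to a polynomial in $1/\varepsilon$. The first part of the proof is the usual LP argument for small elements [10]. The second builds on the class counts of [11] and the idea of representative sets in [5].

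**Lemma 3.1.** Let $0<\varepsilon\le1/(2d+2)$. In time polynomial in the input size and $1/\varepsilon$, one can list pairs $(C,W)$ of disjoint sets, with $|W|\le(1/\varepsilon)^{O(1)}$, which have the following property. For every base $B^*$ with $a(B^*)\le(1,\dots,1)$, there are a listed pair and a base $B$ such that
$$C\subseteq B\subseteq C\cup W,\qquad w(B)\le w(B^*),\qquad\|a(B)-a(B^*)\|\le(2d+2)\varepsilon.$$

Proof: Number the elements $1,\dots,N$. Let $V\ge1$ be an integer bound on the numerators of the entries of $a$, written over a common denominator, and put $V'=(d+1)!\,V^d$. Scale $w$ to integers and add $(2V'+1)^{-e}$ to $w_e$. The added terms sum to less than 1, so it suffices to treat the new costs. They satisfy

(3.1) $\quad\sum m_ew_e\ne0$ for every nonzero integer vector $m$ with $\|m\|\le V'$.

It follows that, for every $\lambda\in\mathbb R^d$, at most $2d$ elements are involved in ties of $w_e+\lambda a_e$. Otherwise some $d+1$ tied pairs would form a forest. By Cramer's rule their differences $a_e-a_{e'}$ have an integer dependence with coefficients at most $d!V^d$ in absolute value, contradicting (3.1).

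(i) *A greedy base near a good solution.* Let $S=\{e\mid\|a_e\|\le\varepsilon\}$ and $H=B^*\setminus S$, so that $|H|\le d/\varepsilon$. Minimize $\sum w_ex_e$ over the base polytope of $(M/H)|S$, subject to $\sum a_ex_e=a(B^*\setminus H)$. By LP duality, an optimal $x$ is a convex combination of bases minimizing $w+\lambda a$, for some $\lambda$. These bases agree outside a set of at most $2d$ elements. The cheapest of them, together with $H$, is thus a base $B_1$ of $M$ with
$$w(B_1)\le w(B^*),\qquad\|a(B_1)-a(B^*)\|\le2d\varepsilon.$$

Consider the arrangement of the hyperplanes $w_e+\lambda a_e=w_{e'}+\lambda a_{e'}$ and $\lambda_i=0$. Moving $\lambda$ to a vertex in the closure of its face keeps every nondecreasing order nondecreasing. So we may assume that $\lambda$ is one of the $O(N^{2d})$ vertices. One pair $(C,W)$ will be listed for each vertex.

Let $G$ be a greedy base of $M|S$ for $w+\lambda a$, and put $k=\lceil d/\varepsilon\rceil+2d$. Apply (1.5) in $M|(S\cup H)$, moving $H$ from the end of the order to the beginning and rearranging the ties. This gives $|G\setminus B_1|\le k$ and $|B_1\setminus G|\le2k$. Let $G_0=\{e\in G\mid\|a_e\|\le\varepsilon/k\}$. Since $\|a(B_1)\|\le2$,

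(3.2) $\quad|G_0\setminus B_1|\le k,\qquad|B_1\setminus G_0|\le k_1:=2k+\lceil2dk/\varepsilon\rceil.$

(ii) *Representatives.* Partition $E$ into $(1/\varepsilon)^{O(1)}$ classes. One class is $G_0$, and one consists of the elements with $\|a_e\|>1$. The other elements are grouped by boxes of side $\varepsilon/k_1$ containing $a_e$. Let $B$ be the cheapest base having the same class counts as $B_1$. Then $w(B)\le w(B_1)$, and (3.2) gives $\|a(B)-a(B_1)\|\le2\varepsilon$. By (1.6) and LP duality, $B$ is a greedy base for $w$ after a suitable constant has been added on each class.

For a class $D\ne G_0$, order $D\cup G_0$ by $w_e+\theta$ on $D$ and by $w_e$ on $G_0$. As $\theta$ decreases, elements of $D$ overtake elements of $G_0$, one pair at a time by (3.1). Along this sequence of orders, the part of the greedy base of $M|(D\cup G_0)$ lying in $D$ can only grow. Let $W_D$ be the largest such part with at most $k_1$ elements, or the empty set if there is none.

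One order in the sequence is the restriction of the order defining $B$. Its greedy base contains $B\cap(D\cup G_0)$, and hence has at most $|B\setminus G_0|\le k_1$ elements in $D$. Thus $B\cap D\subseteq W_D$, and $B\setminus G_0\subseteq W':=\bigcup W_D$.

Finally, run the greedy algorithm on $W'$ followed by $G_0$ in increasing order of $w$. Let $C$ be the set selected from $G_0$. Since $G_0$ is independent, $|G_0\setminus C|\le|W'|$. Since $B\cap G_0$ is the cheapest, and so the greedy, completion of $B\setminus G_0$ within $G_0$, we have $C\subseteq B$. Take $W=W'\cup(G_0\setminus C)$. □

## 4. Partial Problems and Their Refinement

In Sections 4 and 5 and in Appendix A, the matroid has $n$ elements, where $n$ exceeds a suitable constant. We write $\log n$ for $\lceil\log_2n\rceil$ and $\oplus$ for symmetric difference. The elements are partitioned into $T\le n$ *types*, and $t(e)$ is the type of $e$. The notation $\tilde O(T)$ means $T\log^{O(1)}n$.

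An object is *describable* from given data if a fixed procedure computes it from these data and a string of $\tilde O(T)$ bits, in time $2^{\tilde O(T)}$ times a polynomial. The procedure always knows the matroid, the types, $a$ and $w$. It does not know the base $B$ under discussion. The string may depend on $B$, and only its existence matters. A concatenation of $\log^{O(1)}n$ descriptions is again a description.

A *partial problem* $\Lambda=(Z;U_1,U_2,\dots)$ is a partition of $E$ into a set $Z$ of *frozen* elements and an ordered sequence of *layers* of *active* elements. A base $B$ *fits* $\Lambda$ if $B\cap(Z\cup U_1\cup\dots\cup U_j)$ spans $U_j$ for every $j$. Equivalently,

(4.1) $\quad$ if $e\in B\cap U_i$, $e'\in U_j\setminus B$ and $B-e+e'$ is a base, then $i\le j$.

The *cell* of such a base $B$ consists of all bases that agree with $B$ on $Z$ and have as many elements as $B$ in each layer and of each type. Every base in the cell fits $\Lambda$, by a comparison of ranks. A *neighbor* of $B$ is a base $B'$ in its cell with $|B\oplus B'|\le2s$, where $s$ is fixed in Lemma 4.1. A *refinement* of $\Lambda$ is obtained by freezing more elements and splitting layers in place. Cells shrink under refinement.

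For a function $f$ on $E$, define the seminorm
$$\|f\|_\Lambda=\min_{\psi,\gamma}\ \max_j\ \max_{e\in U_j}|f_e+\psi(t(e))+\gamma_j|.$$
It is computable by linear programming and does not increase under refinement. For two bases in one cell,

(4.2) $\quad|f(B')-f(B)|\le|B\oplus B'|\cdot\|f\|_\Lambda.$

The next lemma, proved in Appendix A, says that $\|f\|_\Lambda$ can be reduced until some neighbor improves $f$ appreciably. The length of the description does not grow in proportion to the number of halvings. This is what allows exact treatment of the costs.

**Lemma 4.1.** Put $\rho=1/\log^2n$. There are an integer $s$ and a number $0<\delta\le1$, depending only on $n$ and satisfying $s,1/\delta\le\log^{O(1)}n$, with the following property. Let $B$ fit $\Lambda$, let $F\subseteq E$, let $\sigma_0>0$ satisfy $\|f\|_\Lambda\le\sigma_0$, and let $0\le J\le n^{O(1)}$. Put $\sigma_j=2^{-j}\sigma_0$. Then there are an index $0\le j\le J$ and a refinement $\Lambda'$ fitted by $B$, both describable from $(\Lambda,f,\sigma_0,J)$, such that

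(a) at most $\rho|F|$ elements of $F$ are newly frozen,

(b) $\|f\|_{\Lambda'}\le\sigma_j$,

(c) if $j<J$, some neighbor $B'$ of $B$ with respect to $\Lambda'$ has $f(B')\le f(B)-\delta\sigma_j$.

## 5. Moving a Base Inside Its Cell

Put $p=d+1$. The following lemma keeps $p$ sums almost fixed, while making another function $u$ nearly a linear combination of them in the seminorm. A *step* replaces the current base by one in its cell and then applies Lemma 4.1, with an arbitrary set $F$.

**Lemma 5.1.** There is a number $\Pi\le\log^{O(1)}n$, depending only on $n$ and $d$, with the following property. Let $B_0$ fit $\Lambda$. Let $\varphi=(\varphi_1,\dots,\varphi_p)$ have values in $\frac1n\mathbb Z^p$, and suppose that $\|\varphi_i\|_\Lambda\le1$ for all $i$ and $\|u\|_\Lambda\le1$. Then $O(\log n)$ steps lead to a refinement $\Lambda'$, describable from $(\Lambda,\varphi,u)$, such that

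(5.1) $\quad\|u+\ell(\varphi)\|_{\Lambda'}\le n^{-7}$ for some linear form $\ell$ on $\mathbb R^p$.

Every base $B$ encountered satisfies $\|\varphi(B)-\varphi(B_0)\|\le\Pi$ and $u(B)\le u(B_0)+\Pi$.

Proof: Let $\bar m=1+p+p(1+5p\log n)$. Let $\theta$ be the largest power of 2 not exceeding $\bar m^{-2}$, let $\Gamma$ be the smallest power of 2 not less than $4s/(\delta\theta)$, and put $\kappa=\lceil40s^2\bar m\Gamma/(\delta\theta)\rceil$.

We maintain linear forms $h_1,\dots,h_m$ on $\mathbb R^p$, initially the $p$ coordinates. They are also regarded, through $\varphi$, as functions on $E$. We further maintain
$$g=2^r\Big(u+\sum\nu_ih_i\Big),$$
initially with $r=0$ and $\nu=0$. The invariant is that $g$ and all $h_i$ have seminorm at most 1 in the current partial problem. We stop when $r=7\log n$ or $m=\bar m$. The second event will be shown not to occur.

Let $B$ be the current base. Choose $B'$ in its cell to minimize
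$$g(B')+\kappa\sum_{i=1}^m\cosh\frac{h_i(B')-h_i(B)}{\kappa}.$$
Put $y=\varphi(B')-\varphi(B)$ and $z_i=h_i(y)$. Comparison with $B$, together with (4.2), gives

(5.2) $\quad g(B')\le g(B),\qquad\cosh(z_i/\kappa)\le n+1,\qquad|z_i|\le\kappa\ln(2n+2).$

Round $\sinh(z_i/\kappa)$ toward zero to a multiple $\mu_i$ of $1/\kappa$, and put $S=\sum|\mu_i|$. The $\mu_i$ have $O(\log n)$ bits each and are included in the description.

Passing from $B'$ to a neighbor changes each $h_i$ by at most $2s\le\kappa$. For $|x|\le1$ we have $\cosh(v+x)\le\cosh v+x\sinh v+x^2\cosh v$. Also $\cosh(z_i/\kappa)\le2+|\mu_i|$. The minimality of $B'$ therefore shows that no neighbor decreases $g+\sum\mu_ih_i$ by more than

(5.3) $\quad\dfrac{2sm+4s^2(2m+S)}{\kappa}\le\dfrac{10s^2m(1+S)}{\kappa}.$

Two cases are distinguished.

(i) Case of $S\le\Gamma$: Apply Lemma 4.1 to $B'$ and $f=g+\sum\mu_ih_i$, with $\sigma_0=2\Gamma$ and $\sigma_J=1/2$. The bound (5.3) is less than $\delta$, so (c) forces $j=J$. Replace $g$ by $2f$. This adds $2^{-r}\mu$ to $\nu$ and increases $r$ by one. In particular, $\sum|\nu_i|\le2\Gamma$ at all times.

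(ii) Case of $S>\Gamma$: Put $h=\sum\mu_ih_i/S$. By (5.3), no neighbor decreases $h$ by more than $2s/\Gamma+20s^2\bar m/\kappa\le\delta\theta$. Apply Lemma 4.1 to $B'$ and $f=h$, with $\sigma_0=1$ and $\sigma_J=\theta$. Again $j=J$. Append the form $h_{m+1}=h/\theta$.

We now count the steps of the second kind. In such a step $y\ne0$ and all $\mu_iz_i\ge0$. An index maximizing $|z_i|$ has $|\mu_i|\ge S/m$. Hence $h(y)\ge\max|z_i|/m$, and

(5.4) $\quad h_{m+1}(y)^2\ge R(y),\quad$ where $R=\sum_{i\le m}h_i^2$.

Let $y_1,y_2,\dots$ be the vectors $y$ of these steps, and let $V_j$ be the span of $y_j,y_{j+1},\dots$. The spaces $V_j$ are nested and take at most $p$ values. Consider an interval of indices on which $V_j=V$, and let $k=\dim V$. The determinant of the quadratic form $R$ on $V$, in an orthonormal basis, is at least 1, because the coordinates are among the $h_i$. Adding $h_{m+1}^2$ multiplies it by $1+\max_{0\ne v\in V}h_{m+1}(v)^2/R(v)$, which is at least 2 by (5.4).

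At the beginning of the last step of the interval, $V$ has a basis among the current and later vectors $y_i$. By (4.2), each of them has $R(y_i)\le\bar mn^2\le n^3$. Their Euclidean Gram determinant is at least $n^{-2k}$, since they lie in $\frac1n\mathbb Z^p$. Hadamard's inequality now bounds the determinant of $R$ on $V$ by $n^{5k}$. So the interval has at most $1+5p\log n$ steps, and $m$ stays below $\bar m$.

The process therefore ends with $r=7\log n$, which gives (5.1). By (5.2) and $u=2^{-r}g-\sum\nu_ih_i$, one step changes $\varphi$, and increases $u$, by at most $2\Gamma\kappa\ln(2n+2)$. Take $\Pi$ to be this number times $7\log n+\bar m$. □

Lemma 5.1 may increase the cost slightly. The next lemma saves enough cost in advance, unless the cost can be made constant on the cell.

**Lemma 5.2.** Let the $w_e$ be integers of $n^{O(1)}$ bits, and let $B$ be a base. Starting from $(\emptyset;E)$, one can use $O(\log n)$ applications of Lemma 4.1 (with arbitrary sets $F$) and $\log^{O(1)}n$ moves to neighbors to obtain a base $B_0$ fitting a partial problem $\Lambda$, and a number $\sigma>0$. Here $\Lambda$ and $\sigma$ are describable, $\|w\|_\Lambda\le\sigma$, and either

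(i) $B_0=B$ and $w$ is constant on its cell, or

(ii) $w(B_0)\le w(B)-2(\Pi+1)\sigma$.

Proof: Apply Lemma 4.1 with $f=w$, $\sigma_0=1+\max|w_e|$, and the least $J$ such that $\sigma_J<1/n$. Put $\sigma=\sigma_j$. If $j=J$, then (i) holds by (4.2) and integrality. Otherwise move to the neighbor in (c), saving at least $\delta\sigma$.

While the total saving is less than $2(\Pi+1)\sigma$, proceed as follows. If a neighbor saves at least $\delta\sigma$, move to it. If not, apply Lemma 4.1 with $\sigma_0=\sigma$ and $J=1$. It must return $j=1$, and we halve $\sigma$. Because of the first saving, there are at most $1+\log_2(2(\Pi+1)/\delta)$ halvings. For each value of $\sigma$ there are at most $1+2(\Pi+1)/\delta$ moves. □

Finally we choose $u$. It measures the distance from a known base, and it is perturbed, in the spirit of the isolation lemma [14], so that (5.1) leaves only a few elements in layers of size greater than one.

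**Lemma 5.3.** For every base $A$ and every $\varphi$, there is a function $u$ with $|u_e|\le1$, describable from $A$, such that

(a) $0\le2u(B)+|A|-|A\oplus B|<1$ for every base $B$,

(b) in every partial problem satisfying (5.1), fewer than $6(T+p)$ active elements share their layer with another element.

Proof: Let $Q$ be a prime with $n^4<Q\le2n^4$, and put $k=T+p$. Let $v_e\in\{0,\dots,Q-1\}$ be the values, at $n$ distinct points, of a random polynomial of degree less than $4k$ modulo $Q$. Any $4k$ of these values are independent and uniform, and the polynomial has $\tilde O(T)$ bits. Put $2u_e=-1+v_e/(nQ)$ for $e\in A$ and $2u_e=1+v_e/(nQ)$ otherwise. Then (a) holds.

If (b) fails, there are $2k$ disjoint pairs $(e_i,e_i')$, each within one layer. By (5.1), the vector $(u_{e_i}-u_{e_i'})_i$ is within $2n^{-7}$ of the space formed by the corresponding difference vectors of all functions $\ell(\varphi)+\psi(t(\cdot))$.

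For fixed pairs, this space does not depend on $v$ and has dimension at most $k$. In a basis matrix of the space, select rows with a determinant of maximum absolute value. Every other row is a combination of the selected ones with coefficients in $[-1,1]$. So each of the at least $k$ remaining differences must lie within $2(k+1)n^{-7}$ of a value determined by the selected differences. The possible values of $u_e$ are $1/(2nQ)>4(k+1)n^{-7}$ apart. Hence this event has probability at most $Q^{-k}$.

There are at most $n^{4k}<Q^k$ choices of the pairs. Some polynomial therefore satisfies (b). □

## 6. The Approximate Algorithm and Its Analysis

We first prove an additive result, which is then applied to the small ground sets of Section 3.

**Theorem 6.1.** Let $M$ have $n$ elements, let $a_e\in[0,\Delta]^d$ be rational with $\Delta\ge1$, and let $w$ be rational. In time $2^{\Delta^d\log^{O(1)}n}$ times a polynomial in the input size, one can compute a list of bases with the following property. For every base $B^*$, some listed $B$ satisfies $w(B)\le w(B^*)$ and $\|a(B)-a(B^*)\|\le1$.

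Proof: If $n$ is bounded by a constant, list all bases. Otherwise use the theorem of Frank and Tardos [9]. In polynomial time it replaces $w$ by integers of $O(n^3)$ bits, preserving the sign of $\sum m_ew_e$ for all $m\in\{0,\pm1\}^E$.

Define the types by grouping the vectors $a_e$ into boxes of side $\beta$, where $\beta=1/\log^{O(1)}n$ is chosen below. Then $T\le\Delta^d\log^{O(1)}n$, and each component of $a$ has seminorm at most $\beta/2$ in every partial problem. It suffices to show that a suitable $B$ is describable. Indeed, we can then run the decoding procedure, with a time limit, on all strings of $\tilde O(T)$ bits, and keep the outputs that are bases.

We proceed in rounds. A round starts with a base $A$ that has been described and a base $B$ that need not be. Initially $A$ is the greedy base of a fixed order and $B=B^*$. Apply Lemma 5.2 to $B$, obtaining $B_0$, $\Lambda$ and $\sigma$. Let $\varphi$ consist of the $d$ components of $a/\beta$ and of $w/(2\sigma)$, each rounded down to a multiple of $1/n$. Then $\|\varphi_i\|_\Lambda\le1$. Take $u$ from Lemma 5.3 and apply Lemma 5.1, obtaining $\Lambda'$ and a final base $B'$. In every application of Lemma 4.1, let $F$ be the symmetric difference of $A$ and the current base.

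The rounding changes the difference between two bases by at most 1 in each component of $\varphi$. Hence $w(B')\le w(B_0)+2(\Pi+1)\sigma$, and either case of Lemma 5.2 gives

(6.1) $\quad w(B')\le w(B).$

Likewise $\|a(B')-a(B_0)\|\le(\Pi+1)\beta$, and each move in Lemma 5.2 changes $a$ by at most $s\beta$. Thus $\|a(B')-a(B)\|\le\beta\log^{O(1)}n$, where the last factor does not depend on $\beta$ or $T$. Choose $\beta$ so that

(6.2) $\quad\|a(B')-a(B)\|\le1/\log n.$

By Lemmas 5.1, 5.2 and 5.3(a), every base of the round differs from $A$ in at most $r=|A\oplus B|+\log^{O(1)}n$ elements. Lemma 4.1 is used $O(\log n)\le1/(4\rho)$ times, and a frozen element never enters or leaves the current base. The frozen set $Z$ of $\Lambda'$ therefore satisfies $|Z\cap(A\oplus B')|\le r/4$.

Let $A'$ be the greedy base for the order that lists $Z\cap A$, then the layers of $\Lambda'$, and then $Z\setminus A$. It is describable from $A$. Since $B'$ fits $\Lambda'$, it is the greedy base for any order that lists $Z\cap B'$, then the layers with the elements of $B'$ first in each, and then $Z\setminus B'$. The two orders can be made to agree outside $Z\cap(A\oplus B')$ and the elements counted in Lemma 5.3(b). By (1.5),

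(6.3) $\quad|A'\oplus B'|\le r/2+12(T+p)\le\tfrac12|A\oplus B|+\tilde O(T).$

The next round starts from $(A',B')$. After $\log n$ rounds, the two bases differ in $\tilde O(T)$ elements, which we append to the description. The resulting base has the required properties by (6.1) and (6.2). □

The complete algorithm is as follows.

**Algorithm COVER($M,a,w,\varepsilon$)**

C1. Put $\varepsilon'=\varepsilon/(2d+3)$ and $K=\lceil(1/\varepsilon')^{d/(d+1)}\rceil$. Call $e$ *heavy* if $\|a_e\|>1/K$, and *light* otherwise.

C2. List the pairs $(C,W)$ of Lemma 3.1 for $\varepsilon'$.

C3. For each pair, and each set $H$ of at most $2dK$ heavy elements of $W$ such that $C\cup H$ is independent, execute C4.

C4. Apply Theorem 6.1 to the restriction of $M/(C\cup H)$ to the light elements of $W$, with vectors $a_e/\varepsilon'$ and costs $w_e$. Add $C\cup H$ to each listed set, and output the result if it is a base of $M$. □

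**Theorem 6.2.** For fixed $d$, nonnegative rational vectors $a_e$ and arbitrary rational costs $w_e$, COVER computes an $\varepsilon$-cover in time (1.2).

Proof: Given $B^*$, take $(C,W)$ and $B$ from Lemma 3.1. Since $\|a(B)\|\le2$, the set $H$ of heavy elements of $B\cap W$ is tried in C3. The rest of $B\cap W$ is a base of the minor in C4. So some output base costs at most $w(B)$, and its sum is within $\varepsilon'$ of $a(B)$. This gives (1.3).

Since $|W|\le(1/\varepsilon')^{O(1)}$, there are $2^{O(K\log(1/\varepsilon'))}$ choices of $H$ for each pair. In C4 we may take $\Delta=\max\{1,1/(K\varepsilon')\}$, so that $\Delta^d\le K$. The time bound follows from Theorem 6.1. □

**Theorem 6.3.** For fixed $d$, a feasible solution of $P$ with value at least $(1-\varepsilon)z^0$ can be found deterministically in time (1.2). In the oracle model, the exponent $d/(d+1)$ cannot be replaced by a smaller constant.

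Proof: Delete the loops and scale the rows so that $b=(1,\dots,1)$. Divide $(a_e,c_e)$ by $\max\{1,\|a_e\|\}$. This is a change of variable that loses no feasible solution, and afterwards $c_e\le z^0$ for all $e$.

The LP on the support of an optimal solution has an optimal vertex with at most $d$ fractional variables. Put $q=\lceil d/\varepsilon\rceil$. Rounding these variables down to multiples of $1/q$ loses at most $\varepsilon z^0$.

Replace each $e$ by $q$ parallel elements with data $(j/q)(a_e,c_e)$, $j=1,\dots,q$. Add $\operatorname{rank}(M)$ free elements with zero data, and truncate to $\operatorname{rank}(M)$. The bases of the new matroid represent exactly the vectors of multiples of $1/q$ that satisfy (1.1C) and (1.1D).

Compute an $\varepsilon$-cover with $w=-c$, and select its most profitable member with $\|a(B)\|\le1+\varepsilon$. Its profit is at least $(1-\varepsilon)z^0$. Dividing the corresponding vector by $1+\varepsilon$ gives a feasible solution of value at least $(1-2\varepsilon)z^0$. It remains to replace $\varepsilon$ by $\varepsilon/2$. The last assertion follows from Theorem 2.2. □

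**Theorem 6.4.** Let $d$ be fixed, $a_e\ge0$ and $b>0$, and suppose that some base satisfies $a(B)\le b$. In time (1.2) one can find a base with $a(B)\le(1+\varepsilon)b$ and
$$w(B)\le\min\{w(B^*)\mid B^*\text{ is a base},\ a(B^*)\le b\}.$$
Every algorithm for this task needs $2^{\Omega(\varepsilon^{-d/(d+1)})}$ oracle calls.

Proof: Scale $b$ to $(1,\dots,1)$ and take the cheapest member of an $\varepsilon$-cover within the enlarged budgets. For the lower bound, use the instances $P_S$ of Theorem 2.2 with $w=-c$. There $\varepsilon b_i<1$, so a base within the enlarged budgets is within the original ones. By Lemma 2.1 the only correct answer is $S$, and the same counting applies. □

## 7. Discussion

For every fixed $d$, the two bounds agree up to a power of $\log(1/\varepsilon)$ in the exponent. That power is large and grows with $d$, so the algorithm is not intended for computation.

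An $\varepsilon$-cover approximates each sum from both sides. It therefore also handles lower bounds on sums that have budgets, with an error of $\varepsilon$ times the budget. Moreover, the function $w$ that is treated exactly need not be the objective. One may take for $w$ the left-hand side of one constraint, and put a nonnegative objective among the components of $a$, trying powers of 2 as its scale. That constraint is then satisfied exactly. For $d=1$, this gives running time (1.2) for the 0-1 problems of [5, 11] as well.

Two questions remain open here: whether the logarithmic factors in (1.2) can be removed, and whether the degree of the polynomial can be made independent of $d$.

## References

[1] Bansal, N., and Nagarajan, V.: Approximation-Friendly Discrepancy Rounding. arXiv:1512.02254.

[2] Bernstein, A., Nanongkai, D., and Wulff-Nilsen, C.: Negative-Weight Single-Source Shortest Paths in Near-Linear Time. Proc. FOCS (2022).

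[3] Camerini, P. M., Galbiati, G., and Maffioli, F.: Random Pseudo-Polynomial Algorithms for Exact Matroid Problems. *J. of Algorithms*, Vol. 13 (1992).

[4] Clarkson, K. L.: Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *J. of ACM*, Vol. 42 (1995).

[5] Doron-Arad, I., Kulik, A., and Shachnai, H.: An EPTAS for Budgeted Matroid Independent Set. arXiv:2209.04654.

[6] Doron-Arad, I., Kulik, A., and Shachnai, H.: Lower Bounds for Matroid Optimization Problems with a Linear Constraint. Proc. ICALP (2024); arXiv:2307.07773.

[7] Doron-Arad, I., Shachnai, H., and Shmerler, G.: Tight Approximation Results for Matroid Optimization with a Linear Constraint. arXiv:2609.28708.

[8] Eisenbrand, F., Rohwedder, L., and Węgrzycki, K.: Sensitivity, Proximity and FPT Algorithms for Exact Matroid Problems. arXiv:2404.03747.

[9] Frank, A., and Tardos, É.: An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization. *Combinatorica*, Vol. 7 (1987).

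[10] Grandoni, F., Ravi, R., Singh, M., and Zenklusen, R.: New Approaches to Multi-Objective Optimization. *Mathematical Programming*, Vol. 146 (2014).

[11] Hassin, R., and Levin, A.: An Efficient Polynomial Time Approximation Scheme for the Constrained Minimum Spanning Tree Problem Using Matroid Intersection. *SIAM J. on Computing*, Vol. 33 (2004).

[12] Ibaraki, T.: Approximate Algorithms for the Multiple-Choice Continuous Knapsack Problems. *J. of the Operations Research Society of Japan*, Vol. 23, No. 1 (1980).

[13] Littlestone, N.: Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm. *Machine Learning*, Vol. 2 (1988).

[14] Mulmuley, K., Vazirani, U. V., and Vazirani, V. V.: Matching Is as Easy as Matrix Inversion. *Combinatorica*, Vol. 7 (1987).

[15] Papadimitriou, C. H., and Yannakakis, M.: On the Approximability of Trade-offs and Optimal Access of Web Sources. Proc. FOCS (2000).

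[16] Schrijver, A.: *Combinatorial Optimization: Polyhedra and Efficiency*, Chapters 39–41. Springer, Berlin, 2003.

[17] Seymour, P. D.: Packing Directed Circuits Fractionally. *Combinatorica*, Vol. 15 (1995).

## Appendix A. Proof of Lemma 4.1

The proof uses ball growing in digraphs [17], its combination with scaled potentials [2], the halving rule for prediction [13], and reweighting [4]. The shortest-cycle argument in Lemma A.1 is the usual one from weighted matroid intersection [16].

**Reduction to known weights.** Suppose that the decoder knows weights $\omega_e\ge1$ of total at most $n^4$. We shall prove the lemma with (a) replaced by

(a′) the newly frozen elements have weight at most $(\rho/4)\,\omega(E)$.

This suffices. Start with unit weights and apply the modified lemma $4\log n/\rho$ times, always to the same $B$ and $\Lambda$. After each run, double the weights of the elements it newly froze. The total weight stays at most $n(1+\rho/4)^{4\log n/\rho}\le n^4$, so no element is newly frozen in more than $4\log n$ runs. Some run therefore satisfies (a). We describe that run and its predecessors.

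**The procedure.** Put
$$\eta=\frac{\rho}{32\log n},\quad D=\frac{5\log n}{\eta},\quad\tau=\frac1{6(D+1)},\quad\alpha=\frac{\tau}{16D},\quad\delta=\frac\alpha4,\quad s=\frac{16D}{\alpha}.$$
Since $(1+\eta)^D>n^4$, we have the following.

(A1) If $x_0\ge1$ and $x_1,\dots,x_D\ge0$ have total at most $n^4$, then $x_i\le\eta(x_0+\dots+x_{i-1})$ for some $1\le i\le D$.

An *arc* is a pair $(e,e')$ of elements of one layer such that $e\in B$, $e'\notin B$ and $B-e+e'$ is a base. It is directed from $t(e)$ to $t(e')$. Its *cost* under a potential $\psi$ on the types is
$$f_{e'}+\psi(t(e'))-f_e-\psi(t(e)).$$
Arcs can only disappear under refinement. By (4.1), a layer may be split in two whenever no arc leads from the later part to the earlier part.

The types that have active elements are partitioned into *clusters*, so that each layer uses types of one cluster only. The weight of a set of types is that of its active elements. At the start of stage $j$ we have a potential $\psi_j$ such that

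(A2) $\quad f_e+\psi_j(t(e))$ varies by at most $2\sigma_j$ within each layer.

Initially there is one cluster, and $\psi_0$ is found by linear programming. Stage $j=0,1,\dots$ consists of four steps.

R1. While some cluster has types $t,t'$ with no path of at most $2D$ arcs from $t$ to $t'$, do the following. The out-ball of radius $D$ around $t$ and the in-ball of radius $D$ around $t'$ are disjoint. Take one with at most half the weight of the cluster, and apply (A1) to the weights of its spheres. Freeze all elements whose types lie in the chosen sphere. Split what remains of the cluster, and of each of its layers, into the inner ball and the rest. Place an out-ball after the rest, and an in-ball before it.

R2. Stop if $j=J$, or if some closed walk of at most $s$ arcs has mean cost less than $-\delta\sigma_j$ under $\psi_j$.

R3. Choose $\pi_j$ so that every arc has cost at least $-\alpha\sigma_j$ under $\psi_j+\pi_j$, with $\pi_j=0$ at the first type of each cluster. Put $\psi_{j+1}=\psi_j+\tilde\pi_j$, where $\tilde\pi_j$ is an approximation with $\|\tilde\pi_j-\pi_j\|\le\tau\sigma_j$, specified below.

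R4. While the values $f_e+\psi_{j+1}(t(e))$ vary by more than $\sigma_j$ in some layer, do the following. Of the two half-open intervals of length $\sigma_j/2$ at the ends of their range, take one carrying at most half the weight of the layer. Divide it into $D+1$ half-open pieces of length $3\tau\sigma_j$, numbered from the end of the range, and apply (A1) to their weights. Freeze the chosen piece. Split the layer there, placing the lower values first.

In R4 every arc has cost at least $-(\alpha+2\tau)\sigma_j\ge-3\tau\sigma_j$, so no arc crosses the frozen piece downward. Hence $B$ always fits the current partial problem. Condition (A2) is maintained and gives (b).

The weight frozen by a cut is at most $\eta$ times that of the inner ball, or of the pieces preceding the chosen one. Charge it to those elements in proportion to their weights. Whenever an element is charged, the weight of its cluster or of its layer is at least halved. So it is charged at most $8\log n$ times in the whole procedure. This proves (a′).

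**Lemma A.1.** If the procedure stops with $j<J$, then (c) holds. If it does not stop in stage $j$, the potential $\pi_j$ exists and $\|\pi_j\|\le6D\sigma_j$.

Proof: For the first assertion, add $\delta\sigma_j$ to each arc cost, and take a negative closed walk $C$ with the fewest arcs. It is a simple cycle on the types, with arcs $(e_i,e_i')$ for $i=1,\dots,h$, where $h\le s$.

Suppose that the exchanges between $\{e_i\}$ and $\{e_i'\}$ contain a second perfect matching $C'$. The two sets have the same layer counts, so (4.1) forces every pair of $C'$ to be an arc. Moreover $C'$ has the same cost as $C$. An arc of $C'$ outside $C$ forms, with a part of $C$, a cycle of fewer than $h$ arcs. Remove this cycle from the multiset union of $C$ and $C'$, and decompose the rest into simple cycles. At most one of them has $h$ arcs, and such a cycle has the cost of $C$, because it uses the same elements. All the shorter cycles are nonnegative. Thus $2\,\mathrm{cost}(C)\ge\mathrm{cost}(C)$, a contradiction. By (1.7), exchanging along $C$ gives a base. This base is a neighbor and satisfies (c).

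For the second assertion, a walk of exactly $s-2D$ arcs can be closed by at most $2D$ arcs, each of cost at most $2\sigma_j$. Its cost is therefore at least $-(\delta s+4D)\sigma_j\ge-\alpha\sigma_j(s-2D)$. Traversing a cycle $s-2D$ times shows that its mean cost is at least $-\alpha\sigma_j$. So $\pi_j$ exists. It decreases by at most $3\sigma_j$ along any arc, and the bound follows from R1. □

**Describing the procedure.** The decoder performs R4 by itself, with a fixed rule for the choices. A cut in R1 is described by its stage, its direction, and the types in its inner ball and frozen sphere. A type occurs in at most $4\log n$ inner balls and one frozen sphere. So these cuts and the number of the last stage take $\tilde O(T)$ bits. It remains to choose and describe the $\tilde\pi_j$.

A *hypothesis* consists of two items, where $L=\lceil\log_2(4T/\alpha)\rceil$.

(i) A set of pairs of elements forming a forest on the types. It determines a potential $y$ under which each pair has cost zero, with $y=0$ at the first type of each tree.

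(ii) Numbers $\chi_j(t)$, of which at most $TL(1+\log_2T)$ are nonzero. Each is a multiple of $\tau\sigma_j/4$ with absolute value at most $(2T+13D)\sigma_j$.

Since $J\le n^{O(1)}$, there are $2^{\tilde O(T)}$ hypotheses. If $t_1$ is the first type in the cluster of $t$, a hypothesis *predicts* for $\pi_j(t)$ the value

(A3) $\quad(y+\chi_j-\psi_j)(t)-(y+\chi_j-\psi_j)(t_1).$

The decoder can evaluate this expression when it reaches R3 of stage $j$.

**Lemma A.2.** For every completed run, however the approximations $\tilde\pi_j$ were chosen, some hypothesis predicts all values $\pi_j(t)$ within $\tau\sigma_j/2$.

Proof: Let $G_j$ be the digraph after R1 of stage $j$. Its components are the clusters at that time, which we call $j$-clusters. We have $G_0\supseteq G_1\supseteq\cdots$. Build a forest greedily, scanning these digraphs from the last to the first. Its arcs in $G_i$ then span every $i$-cluster. Let $y$ be its potential. By (A2),

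(A4) $\quad\psi_i-y$ varies by at most $2T\sigma_i$ on each $i$-cluster.

Put $\zeta_j=\psi_j+\pi_j-y$. Suppose that stage $i=j+L$ is reached, and consider an arc of $G_i$ from $t$ to $t'$. Under $\psi_j+\pi_j$ its cost is at least $-\alpha\sigma_j$. Under $y$ its cost is at most $(2+2T)\sigma_i\le\alpha\sigma_j$, by (A2) and (A4). Hence $\zeta_j(t')-\zeta_j(t)\ge-2\alpha\sigma_j$. Any two types of an $i$-cluster are joined in both directions by paths of at most $2D$ arcs. Therefore

(A5) $\quad\zeta_j$ varies by at most $4D\alpha\sigma_j=\tau\sigma_j/4$ on each $(j+L)$-cluster.

The *core* of a $j$-cluster is a $(j+L)$-cluster inside it with the most types, or the empty set if there is none. Fix a type $t_0$ of the $j$-cluster, in the core if possible. Put $\chi_j=0$ on the core. Elsewhere in the $j$-cluster, let $\chi_j(t)$ be the multiple of $\tau\sigma_j/4$ nearest to $\zeta_j(t)-\zeta_j(t_0)$. By (A4) and Lemma A.1, its absolute value is as required in (ii). By (A5), $\zeta_j-\chi_j$ is within $\tau\sigma_j/4$ of $\zeta_j(t_0)$ on the whole $j$-cluster. The error of the prediction (A3) is $(\zeta_j-\chi_j)(t)-(\zeta_j-\chi_j)(t_1)$, which is at most $\tau\sigma_j/2$ in absolute value.

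If $t$ is outside the core at stage $j$, then at stage $j+L$ it lies in no cluster, or in a cluster with at most half as many types. For each $t$ and each residue of $j$ modulo $L$, this happens at most $1+\log_2T$ times. So the number of nonzero $\chi_j(t)$ is also as required. □

We now specify $\tilde\pi_j(t)$, one value at a time. Maintain a set of surviving hypotheses, initially all of them, and take a median of their predictions.

- If the median is within $\tau\sigma_j$ of $\pi_j(t)$, use it as $\tilde\pi_j(t)$ and record nothing.
- Otherwise use the multiple of $\tau\sigma_j$ nearest to $\pi_j(t)$. Record this multiple, the pair $(j,t)$, and the side of the median on which $\pi_j(t)$ lies. Discard all hypotheses whose predictions are not strictly on that side.

If no hypothesis were to survive, we would use the nearest multiples from then on, so the run is well defined. But the hypothesis that Lemma A.2 provides for this run is never discarded. Each record discards at least half of the survivors. Hence there are $\tilde O(T)$ records, each of $O(\log n)$ bits by Lemma A.1. From them the decoder reproduces all $\tilde\pi_j$, in time $2^{\tilde O(T)}$ times a polynomial. This completes the proof of Lemma 4.1. □
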